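\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\tb}{\boldsymbol{t}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\cb}{\boldsymbol{c}}
\newcommand{\db}{\boldsymbol{d}}
\newcommand{\hb}{\boldsymbol{h}}
\newcommand{\lb}{\boldsymbol{\lambda}}
\newcommand{\thb}{\boldsymbol{\theta}}
\newcommand{\psb}{\boldsymbol{\psi}}
\newcommand{\Pb}{\boldsymbol{P}}
\newcommand{\Vb}{\boldsymbol{V}}
\newcommand{\Rb}{\boldsymbol{R}}

\begin{document}

\title{A Short Derivation of the Bayesian Lower Bound\\ for Poisson Data With Multiple Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Cram\'er-Rao/Weiss-Weinstein bound of Bacharach, El Korso, Renaux and Tourneret for a Poisson time series with unknown rates and change locations. A summation by parts, customarily used for the numerator of such bounds, is applied to the denominator matrix as well. It explains the band structure of that matrix and yields its entries with little calculation. The proof covers any number of changes and all admissible test points. It also corrects two of the published expressions; without one of these corrections the inequality is false.
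\end{abstract}

\section{Introduction}

Photon counts in astronomy are often modeled as Poisson variables whose rate jumps at unknown instants \cite{Sca98}. Lower bounds on the mean square error indicate how well the rates and the instants can be recovered. The instants are integers, so the Cram\'er-Rao (CR) bound does not apply to them. For known rates, Barankin-type bounds were obtained for one change in \cite{FT03} and for several in \cite{LRMN10}, and Weiss-Weinstein (WW) bounds followed in \cite{BREC15,BREC17}. Bacharach, El Korso, Renaux and Tourneret \cite{BERT16} treated unknown random rates by combining the CR and WW bounds, after \cite{BV06} and within the family of \cite{WW88}. They later gave a related hybrid bound, with Gaussian and Poisson examples \cite{BERT19}.

The bound of \cite{BERT16} has the form $\Vb\Pb^{-1}\Vb^\top$, and nearly all of its proof is the evaluation of $\Pb$. There, each entry of the WW block is expanded into four Bhattacharyya coefficients. Their summation domains are tabulated in three configurations, one of which splits again when two test points overlap. The CR block is obtained from Poisson moment sums, and the mixed block from five separate cases. Many of the computed terms cancel at the end.

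In this paper, the cancellations are made before any expectation is taken. One formula, (\ref{eq:master}) below, expresses the correlation of a WW function with any function $G$ through the increment of $G$ when a single change-point moves. This increment is zero outside the bands of $\Pb$, a short sum in the mixed block, and a sum of two nonnegative terms for neighboring change-points. No tables or separate overlap case are needed.

The ingredients are classical. Integration by parts underlies the Bayesian CR bound \cite{VT68}. Its discrete analog gives the numerator of the WW bound \cite{WW88}; the closest statement is \cite[Eq.~(9)]{CRE16}, for functions of the parameter. Similar square-root weights appear in discrete Stein operators \cite[Sec.~3.1]{Shi22}. The Poisson identity (\ref{eq:geo}) is standard and is also used in \cite{BERT16}. The contribution here is to sum by parts against the bound-generating functions themselves. The detailed comparison is with \cite{BERT16}: the full texts of \cite{BREC17,BERT19} were not consulted, and no priority over them is claimed for the corrections of Section~\ref{sec:compare}.

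\section{Poisson Time Series With Multiple Change-Points: problem formulation}

The model is that of \cite{BERT16}. Fix positive integers $K,\tau,T$ with $K\tau<T$, and real numbers $\beta>0$ and $\alpha_1,\ldots,\alpha_{K+1}>2$. The unknown vector $\thb=[\lb^\top,\tb^\top]^\top$ consists of $K+1$ rates and $K$ change locations. Put $t_0=0$, $t_{K+1}=T$ and $\varepsilon_k=t_k-t_{k-1}$. Given $\thb$, the observations $x_1,\ldots,x_T$ are independent, and those of the $k$th segment $t_{k-1}<n\le t_k$ have the distribution $p_{\lambda_k}$, where $p_\lambda(\kappa)=e^{-\lambda}\lambda^\kappa/\kappa!$.

A priori, $\lambda_1,\ldots,\lambda_{K+1},\varepsilon_1,\ldots,\varepsilon_K$ are independent. Each $\lambda_k$ is gamma distributed with shape $\alpha_k$ and rate $\beta$, and $\varepsilon_1,\ldots,\varepsilon_K$ are uniform on $\{1,\ldots,\tau\}$. With $\Sc=\{\tb\in\mathbb{Z}^K:1\le\varepsilon_k\le\tau\text{ for }k\le K\}$, the joint density is
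\begin{equation}
f(\xb,\lb,\tb)=\frac{\I\{\tb\in\Sc\}}{\tau^K}\prod_{k=1}^{K+1}\Biggl[\frac{\beta^{\alpha_k}}{\Gamma(\alpha_k)}\lambda_k^{\alpha_k-1}e^{-\beta\lambda_k}\prod_{t_{k-1}<n\le t_k}p_{\lambda_k}(x_n)\Biggr],
\label{eq:joint}
\end{equation}
where $\I$ denotes an indicator. Expectation under $f$ is written $\E$.

Let $\eb_k$ be the $k$th unit vector of $\mathbb{Z}^K$. For $\tb\in\Sc$ and an integer $h\ge1$,
\begin{equation}
\begin{aligned}
\tb+h\eb_k\in\Sc&\iff \varepsilon_k\le\tau-h\ \text{ and }\ \varepsilon_{k+1}>h,\\
\tb-h\eb_k\in\Sc&\iff \varepsilon_k>h\ \text{ and }\ \varepsilon_{k+1}\le\tau-h.
\end{aligned}
\label{eq:moves}
\end{equation}
Here and below, \emph{any condition on $\varepsilon_{K+1}$ is to be deleted}, since the definition of $\Sc$ contains none. Each remaining condition has probability $q(h)=\max(1-|h|/\tau,0)$. Both events in (\ref{eq:moves}) therefore have probability
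\begin{equation}
u_k(h)=\begin{cases}q(h)^2,&k<K,\\ q(h),&k=K.\end{cases}
\end{equation}

The quantity to be bounded is the global mean square error $\mathbf{GMSE}(\hat\thb)=\E\{(\thb-\hat\thb)(\thb-\hat\thb)^\top\}$ of an arbitrary estimator $\hat\thb=\hat\thb(\xb)$. The notation $\mathbf{GMSE}(\hat\thb)\succeq\Rb$ means that $\E\{[\cb^\top(\thb-\hat\thb)]^2\}\ge\cb^\top\Rb\cb$ for all $\cb\in\mathbb{R}^{2K+1}$, the left side being possibly infinite.

\section{The Cram\'er-Rao/Weiss-Weinstein bound by summation by parts}
\label{sec:theory}

Choose integer test points $h_1,\ldots,h_K$. For $\tb\in\Sc$, let $L_k^h=\sqrt{f(\xb,\lb,\tb+h\eb_k)/f(\xb,\lb,\tb)}$, and define the CR and WW functions
\begin{align}
\psi_k&=\frac{\partial\ln f}{\partial\lambda_k}=\frac{\alpha_k-1}{\lambda_k}-\beta+\sum_{t_{k-1}<n\le t_k}\Bigl(\frac{x_n}{\lambda_k}-1\Bigr),&&k=1,\ldots,K+1,\label{eq:score}\\
\chi_k&=L_k^{h_k}-L_k^{-h_k},&&k=1,\ldots,K.
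\end{align}
They are square integrable. Indeed, $\E\{(L_k^h)^2\}\le1$, $\E\{\lambda_k^{-2}\}<\infty$, and $\E\{(x_n/\lambda_k)^2\mid\thb\}=1+1/\lambda_k$ on segment $k$. With $\psb=[\psi_1,\ldots,\psi_{K+1},\chi_1,\ldots,\chi_K]^\top$, the two matrices of \cite{BERT16} are
\begin{equation}
\Vb=\E\{\thb\psb^\top\},\qquad
\Pb=\E\{\psb\psb^\top\}=\begin{bmatrix}\Pb_{11}&\Pb_{12}\\ \Pb_{12}^\top&\Pb_{22}\end{bmatrix},
\label{eq:VP}
\end{equation}
where $\Pb_{11}$ has size $(K+1)\times(K+1)$. For a function $G(\xb,\lb,\tb)$, write
\[
\Delta_kG=G(\xb,\lb,\tb+h_k\eb_k)-G(\xb,\lb,\tb).
\]
This increment is needed only where $\tb$ and $\tb+h_k\eb_k$ both lie in $\Sc$.

\begin{lemma}
Every square-integrable $G$ satisfies
\begin{equation}
\E\{\chi_kG\}=-\E\{L_k^{h_k}\Delta_kG\}.
\label{eq:sbp}
\end{equation}
If, in addition, $G$ is a combination of $\lambda_k^{-1},1,\lambda_k$ with coefficients free of $\lambda_k$, and $\partial G/\partial\lambda_k$ is integrable, then
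\begin{equation}
\E\{\psi_kG\}=-\E\{\partial G/\partial\lambda_k\}.
\label{eq:ibp}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\db=h_k\eb_k$ and suppress $\xb,\lb$. Translating the index gives
\[
\sum_{\tb}\sqrt{f(\tb)f(\tb-\db)}\,G(\tb)=\sum_{\tb}\sqrt{f(\tb+\db)f(\tb)}\,G(\tb+\db).
\]
Sum over $\xb$ and integrate over $\lb$; the Cauchy-Schwarz inequality ensures absolute convergence. The result is $\E\{L_k^{-h_k}G\}=\E\{L_k^{h_k}G(\tb+\db)\}$, which gives (\ref{eq:sbp}).

As a function of $\lambda_k$, the density $f$ is proportional to $\lambda_k^{\alpha_k+s_k-1}e^{-(\beta+\varepsilon_k)\lambda_k}$, where $s_k$ is the sum of the observations of segment $k$. Since $\alpha_k>2$, the product $Gf$ vanishes at $0$ and at $\infty$. Integration by parts gives (\ref{eq:ibp}).
\end{IEEEproof}

Apply the lemma to $G=\cb^\top(\thb-\hat\thb)$, assuming $\E\{G^2\}<\infty$, since otherwise there is nothing to prove. The derivatives and increments of $G$ are constants that do not involve $\hat\thb$. Hence $\E\{G\psb^\top\}$ has the same value as for $\hat\thb=\mathbf{0}$, namely $\cb^\top\Vb$, and
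\begin{equation}
\Vb=\begin{bmatrix}-\boldsymbol{I}_{K+1}&\mathbf{0}\\ \mathbf{0}&\Vb_{22}\end{bmatrix},\qquad
\Vb_{22}=\operatorname{diag}\bigl(-h_k\E\{L_k^{h_k}\}\bigr)_{k=1}^K.
\label{eq:V}
\end{equation}

If $h_k=0$ or $|h_k|\ge\tau$, then $\chi_k=0$ and $\Pb$ is singular. Suppose instead that $1\le|h_k|<\tau$ for all $k$. Then $L_k^{h_k}>0$ with probability $u_k(h_k)>0$, so $\Vb$ is invertible. So is $\Pb$, because $\Pb\boldsymbol{z}=\mathbf{0}$ implies $\psb^\top\boldsymbol{z}=0$ almost surely, and hence $\Vb\boldsymbol{z}=\mathbf{0}$. Finally,
\[
0\le\E\{(G-\cb^\top\Vb\Pb^{-1}\psb)^2\}=\E\{G^2\}-\cb^\top\Vb\Pb^{-1}\Vb^\top\cb,
\]
which proves
\begin{equation}
\mathbf{GMSE}(\hat\thb)\succeq\Vb\Pb^{-1}\Vb^\top.
\label{eq:bound}
\end{equation}

\section{Application to Poisson time series: expressions of the bound}

This section states the entries of $\Vb$ and $\Pb$, which are derived in the Appendix. Define
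\begin{equation}
\rho(\lambda,\mu)=e^{-(\sqrt\lambda-\sqrt\mu)^2/2},\qquad
\rho_k=\rho(\lambda_k,\lambda_{k+1}),\qquad
\Phi_k(h)=\E\{\rho_k^{|h|}\}.
\end{equation}
For $k<K$, with the abbreviations $a=|h_k|$ and $b=|h_{k+1}|$, define also
\begin{equation}
r_k=\frac{\rho_k\rho_{k+1}}{\rho(\lambda_k,\lambda_{k+2})},\qquad
v_k=\begin{cases}q(a)q(b)/\tau,&k<K-1,\\ q(a)/\tau,&k=K-1,\end{cases}\qquad
w_k=-\sum_{m=\max(a,b)+1}^{\min(\tau,a+b)}\bigl(1+r_k^{\,m-a-b}\bigr).
\label{eq:rvw}
\end{equation}

\begin{theorem}\label{thm}
The matrix $\Pb$ is invertible exactly when $1\le|h_k|<\tau$ for all $k$. In that case every estimator satisfies (\ref{eq:bound}), where $\Vb$ has the form (\ref{eq:V}) with
\begin{equation}
[\Vb_{22}]_{k,k}=-h_k\,u_k(h_k)\,\Phi_k(h_k).
\label{eq:V22}
\end{equation}
The block $\Pb_{11}$ is diagonal, with
\begin{equation}
[\Pb_{11}]_{k,k}=\frac{\beta\,\E\{\varepsilon_k\}}{\alpha_k-1}+\frac{\beta^2}{\alpha_k-2},\qquad
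\E\{\varepsilon_k\}=\begin{cases}(\tau+1)/2,&k\le K,\\ T-K(\tau+1)/2,&k=K+1.\end{cases}
\label{eq:P11}
\end{equation}
The block $\Pb_{12}$ vanishes except for the entries
\begin{equation}
\begin{aligned}
A_{k,k}&=-h_k\,u_k(h_k)\,\E\bigl\{\rho_k^{|h_k|}\bigl(\sqrt{\lambda_{k+1}/\lambda_k}-1\bigr)\bigr\},\\
A_{k+1,k}&=\phantom{-}h_k\,u_k(h_k)\,\E\bigl\{\rho_k^{|h_k|}\bigl(\sqrt{\lambda_k/\lambda_{k+1}}-1\bigr)\bigr\}.
\end{aligned}
\label{eq:A}
\end{equation}
The block $\Pb_{22}$ is symmetric and tridiagonal, with
\begin{align}
B_k=[\Pb_{22}]_{k,k}&=2\bigl(u_k(h_k)-u_k(2h_k)\Phi_k(2h_k)\bigr),\label{eq:B}\\
C_k=[\Pb_{22}]_{k,k+1}&=\operatorname{sign}(h_kh_{k+1})\,v_k\,\E\bigl\{\rho_k^{|h_k|}\rho_{k+1}^{|h_{k+1}|}w_k\bigr\}.\label{eq:C}
\end{align}
\end{theorem}

\subsection{Relation to the published expressions}
\label{sec:compare}

The hypotheses and the matrices (\ref{eq:VP}) are those of \cite{BERT16}. Once the expectations are written as integrals against the gamma densities, Theorem~\ref{thm} is \cite[Eqs.~(6) and (24)--(30)]{BERT16}, with corrections to two expressions.

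\emph{1) The last entry of $\Pb_{11}$.} In \cite[Eq.~(25)]{BERT16}, the mean length $(\tau+1)/2$ is also used for segment $K+1$. This is exact only when $K=1$ and $T=\tau+1$. Section~\ref{sec:num} shows that (\ref{eq:bound}) can fail with that value.

\emph{2) The entries $C_k$.} The factor $\operatorname{sign}(h_kh_{k+1})$ and the special form of $v_k$ at $k=K-1$ both occur in the appendix of \cite{BERT16}. In its stated formulas, the former is omitted and the latter is attached to $k=K$. Moreover, after its geometric quotient is expanded, the function $w$ of \cite[Eq.~(23)]{BERT16} reads
\[
2(\tau-a-b)_+-\bigl(\tau-\max(a,b)\bigr)-(\tau-a-b+1)_+-\sum_{j=1}^{\min(a,b)-1}r_k^{-j},
\]
where $y_+=\max(y,0)$. The first three terms add up to $-\min(a,b)-1$ if $a+b\le\tau$, and to $\max(a,b)-\tau$ otherwise. Setting $j=a+b-m$ in (\ref{eq:rvw}) then gives
\[
w=w_k-\sum_{1\le j<a+b-\tau}r_k^{-j}.
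\]
The two functions thus agree for $a+b\le\tau+1$. Beyond that range, the extra terms of $w$ correspond to segment lengths $m>\tau$, which the prior excludes.

\subsection{Computing the bound in practice}

Write $\Rb(\hb)=\Vb\Pb^{-1}\Vb^\top$. Reversing the sign of $h_k$ only reverses that of $\chi_k$, which leaves $\Rb(\hb)$ unchanged. Positive test points therefore suffice. All the expectations in Theorem~\ref{thm} that require quadrature involve at most three independent gamma variables.

Since the theorem holds for every admissible $\hb$, the mean square error in any direction $\cb$ is at least $\max_{\hb}\cb^\top\Rb(\hb)\cb$. A finite GMSE matrix also dominates the Loewner supremum of the $\Rb(\hb)$ whenever that supremum exists. The ellipsoid construction of \cite{BERT16} is a numerical approximation of the supremum, and no claim about it is made here.

\section{Numerical examples}
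\label{sec:num}

Two examples, which can be checked by hand, confirm that the corrections are needed. They play no part in the proof.

First take $K=1$, $\tau=2$, $h_1=1$, $\alpha_1=\alpha_2=3$ and $\beta=1$. The uncorrected matrix $\Pb$ does not depend on $T$. It equals the correct one for $T=3$, so it is positive definite, and its $(2,2)$ entry is $7/4$. It would therefore bound the mean square error for $\lambda_2$ below by $[\Pb^{-1}]_{2,2}\ge4/7$. For $T=80$, however, the average of $x_3,\ldots,x_{80}$ has mean square error $\E\{\lambda_2\}/78=1/26$.

Next take $K=2$, $\tau=4$ and $h_1=h_2=3$, and let $\beta\to\infty$. The mean square distance between $L_k^{\pm3}$ and the indicator of its support is $2u_k(3)(1-\Phi_k(3))$, which tends to $0$. Hence $C_1$ tends to
\[
\E\bigl\{\bigl(\I\{\varepsilon_1=1,\varepsilon_2=4\}-\I\{\varepsilon_1=4,\varepsilon_2=1\}\bigr)\bigl(\I\{\varepsilon_2=1\}-\I\{\varepsilon_2=4\}\bigr)\bigr\}=-\tfrac{2}{16}.
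\]
This agrees with (\ref{eq:C}), where $v_1=1/16$ and $w_1=-2$ at $r_1=1$. The uncorrected $w$ tends to $-3$.

\appendix[Derivation of the entries of the bound]

It remains to prove (\ref{eq:V22})--(\ref{eq:C}). Since $\chi_k$ is odd in $h_k$, all $h_k$ may be assumed positive. Put $Z_{k,n}=\sqrt{p_{\lambda_k}(x_n)/p_{\lambda_{k+1}}(x_n)}$. Moving $t_k$ within $\Sc$ affects only the factors of (\ref{eq:joint}) whose samples change segment. By (\ref{eq:moves}), for $h\ge1$,
\begin{equation}
L_k^{h}=\I\{\varepsilon_k\le\tau-h,\ \varepsilon_{k+1}>h\}\prod_{t_k<n\le t_k+h}Z_{k,n},\qquad
L_k^{-h}=\I\{\varepsilon_k>h,\ \varepsilon_{k+1}\le\tau-h\}\prod_{t_k-h<n\le t_k}Z_{k,n}^{-1}.
\label{eq:L}
\end{equation}
A product is evaluated only when its indicator equals one. Its samples then lie in segment $k+1$ for $L_k^h$ (for $k=K$, because $t_K+h\le K\tau<T$), and in segment $k$ for $L_k^{-h}$.

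Directly from the Poisson formula,
\begin{equation}
\sqrt{p_\lambda\,p_\mu}=\rho(\lambda,\mu)\,p_{\sqrt{\lambda\mu}},\qquad\text{so that}\qquad
\sum_{\kappa\ge0}\sqrt{p_\lambda(\kappa)p_\mu(\kappa)}=\rho(\lambda,\mu).
\label{eq:geo}
\end{equation}
Fix $k$ and $h\ge1$. Let $M$ be the event $\{\tb+h\eb_k\in\Sc\}$, and let $W=\{t_k+1,\ldots,t_k+h\}$. On $M$, multiplying $f$ by $L_k^h$ replaces each factor $p_{\lambda_{k+1}}(x_n)$, $n\in W$, by $\rho_k\,p_{\sqrt{\lambda_k\lambda_{k+1}}}(x_n)$. Therefore
\begin{equation}
\E\{L_k^hG\}=\Et\{\I_M\,\rho_k^h\,G\},
\label{eq:tilt}
\end{equation}
where $\Et$ refers to the original model with one modification: \emph{on $M$, the samples in $W$ have rate $\sqrt{\lambda_k\lambda_{k+1}}$}. The prior and the conditional independence of the samples are unchanged. In particular, $M$ is independent of $\lb$ and has probability $u_k(h)$. Taking $h=h_k$ and combining with (\ref{eq:sbp}) gives
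\begin{equation}
\boxed{\ \E\{\chi_kG\}=-\Et\{\I_M\,\rho_k^{h_k}\,\Delta_kG\}.\ }
\label{eq:master}
\end{equation}

\subsection{The blocks $\Vb_{22}$ and $\Pb_{22}$}

\subsubsection{Diagonal entries}
With $G=1$, (\ref{eq:tilt}) gives $\E\{L_k^h\}=u_k(h)\Phi_k(h)$ for every $h\ge1$. Together with (\ref{eq:V}), this proves (\ref{eq:V22}).

For $B_k$, expand the square $\chi_k^2$ and put $\db=h_k\eb_k$. The function $f\cdot(L_k^{\pm h_k})^2=\I\{\tb\in\Sc\}f(\tb\pm\db)$ has total mass $\Pr(\tb\mp\db\in\Sc)=u_k(h_k)$. For the cross term, $fL_k^{h_k}L_k^{-h_k}=\sqrt{f(\tb+\db)f(\tb-\db)}$. No indicator is needed here, since $\tb\in\Sc$ whenever both $\tb+\db$ and $\tb-\db$ are in $\Sc$. Translating $\tb$ by $\db$ shows that the total mass is $\E\{L_k^{2h_k}\}=u_k(2h_k)\Phi_k(2h_k)$. This proves (\ref{eq:B}).

\subsubsection{Entries outside the band}
By (\ref{eq:L}), $\chi_l$ depends on $\tb$ only through $t_{l-1},t_l,t_{l+1}$. For $|k-l|\ge2$, it follows that $\Delta_k\chi_l=0$, and (\ref{eq:master}) gives $[\Pb_{22}]_{k,l}=0$.

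\subsubsection{Superdiagonal entries}
Put $a=h_k$, $b=h_{k+1}$ and $m=\varepsilon_{k+1}$, so that $M=\{\varepsilon_k\le\tau-a,\ m>a\}$. By (\ref{eq:L}), $\chi_{k+1}=\I\{m\le\tau-b\}\,U^+-\I\{m>b\}\,U^-$, where
\[
U^+=\I\{\varepsilon_{k+2}>b\}\prod_{t_{k+1}<n\le t_{k+1}+b}Z_{k+1,n},\qquad
U^-=\I\{\varepsilon_{k+2}\le\tau-b\}\prod_{t_{k+1}-b<n\le t_{k+1}}Z_{k+1,n}^{-1}.
\]
Neither $U^+$ nor $U^-$ involves $t_k$. Moving $t_k$ by $a$ merely replaces $m$ by $m-a$, so
\begin{equation}
\Delta_k\chi_{k+1}=\I\{\tau-b<m\le\tau-b+a\}\,U^++\I\{b<m\le a+b\}\,U^-.
\label{eq:Dchi}
\end{equation}

Now condition on $\thb$, on the event $M$, and average the two terms under $\Et$. The $b$ samples of $U^+$ lie in segment $k+2$. Each factor has mean $\rho_{k+1}$ by (\ref{eq:geo}), so their product has mean $\rho_{k+1}^b$.

In the second term, $U^-$ uses the last $b$ of the $m$ samples of segment $k+1$, and $W$ consists of the first $a$. Exactly $a+b-m$ samples are shared. A factor outside $W$ again has mean $\rho_{k+1}$, while a factor inside $W$ has mean
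\[
\sum_{\kappa\ge0}\frac{\sqrt{p_{\lambda_k}(\kappa)\,p_{\lambda_{k+1}}(\kappa)}}{\rho_k}\sqrt{\frac{p_{\lambda_{k+2}}(\kappa)}{p_{\lambda_{k+1}}(\kappa)}}
=\frac{\rho(\lambda_k,\lambda_{k+2})}{\rho_k}=\frac{\rho_{k+1}}{r_k}.
\]
The product thus has mean $\rho_{k+1}^b\,r_k^{\,m-a-b}$.

It remains to average over the independent lengths. The condition on $\varepsilon_k$ has probability $q(a)$, and each value of $m$ has probability $1/\tau$. Either condition on $\varepsilon_{k+2}$, when present, has probability $q(b)$. The product of these probabilities is $v_k$, so (\ref{eq:master}) and (\ref{eq:Dchi}) give
\[
C_k=-v_k\,\E\Biggl\{\rho_k^a\rho_{k+1}^b\sum_{m=a+1}^{\tau}\Bigl(\I\{\tau-b<m\le\tau-b+a\}+\I\{b<m\le a+b\}\,r_k^{\,m-a-b}\Bigr)\Biggr\}.
\]
The reflection $m\mapsto\tau+a+1-m$ preserves the range of summation and turns the first indicator into the second. The sum therefore equals $-w_k$, which proves (\ref{eq:C}).

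\subsection{The block $\Pb_{11}$}

By (\ref{eq:score}), $\partial\psi_l/\partial\lambda_k$ is zero for $l\ne k$, and equals $-(\alpha_k-1+s_k)/\lambda_k^2$ for $l=k$. Apply (\ref{eq:ibp}) to $G=\psi_l$ and use $\E\{s_k\mid\thb\}=\varepsilon_k\lambda_k$. Then $\Pb_{11}$ is diagonal, with
\[
[\Pb_{11}]_{k,k}=(\alpha_k-1)\,\E\{\lambda_k^{-2}\}+\E\{\varepsilon_k\}\,\E\{\lambda_k^{-1}\}.
\]
The gamma moments $\E\{\lambda_k^{-1}\}=\beta/(\alpha_k-1)$ and $\E\{\lambda_k^{-2}\}=\beta^2/[(\alpha_k-1)(\alpha_k-2)]$, together with $\varepsilon_{K+1}=T-\varepsilon_1-\cdots-\varepsilon_K$, give (\ref{eq:P11}).

\subsection{The block $\Pb_{12}$}

Moving $t_k$ by $h_k$ transfers the samples of $W$ from segment $k+1$ to segment $k$. By (\ref{eq:score}),
\[
\Delta_k\psi_k=\sum_{n\in W}\Bigl(\frac{x_n}{\lambda_k}-1\Bigr),\qquad
\Delta_k\psi_{k+1}=-\sum_{n\in W}\Bigl(\frac{x_n}{\lambda_{k+1}}-1\Bigr),\qquad
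\Delta_k\psi_l=0\quad(l\ne k,k+1).
\]
Under $\Et$, each of these $h_k$ samples has conditional mean $\sqrt{\lambda_k\lambda_{k+1}}$. Formula (\ref{eq:master}) with $G=\psi_l$ therefore gives (\ref{eq:A}) and shows that all other entries vanish. This completes the proof of Theorem~\ref{thm}.\hfill$\blacksquare$

\end{document}
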